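# OPTIMAL HARVESTING BEYOND THE MAXIMUM SUSTAINABLE YIELD IN NONLINEAR AGE-DEPENDENT POPULATION DYNAMICS

Claude

*Autonomous unpublished manuscript*

The maximum sustainable yield of an age-structured population is computed from equilibria. We study how much more can be harvested in the long run when the effort may depend on age and time, with no prescribed upper bound. The model is the separable Gurtin–MacCamy system with time-independent vital rates and a convex crowding mortality. Its maximum sustainable yield is the largest rectangle under a decreasing equilibrium curve. We prove that no policy yields more than twice the whole area under this curve, and that the factor two improves to one as the ratio of area to rectangle tends to infinity. For logistic crowding we construct populations in which periodic harvesting asymptotically attains the area and exceeds the maximum sustainable yield by an arbitrarily large factor. For logistic crowding and weights of order $a^2$ or smaller at small ages $a$, we also find the exact optimal yield in the limit of high fertility. The gain over the best equilibrium is then between $1.54$ and $e$.

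**Keywords:** population dynamics, separable model, age-selective harvesting, maximum sustainable yield, periodic control

## 1. Introduction

Let $p(a,t)$ be the age density of a population whose members live at most to the age $a_\dagger<+\infty$. Under a harvesting effort $u(a,t)$ it evolves according to

$$
\begin{cases}
p_t+p_a+\mu(a)p+\Phi\big(P(t)\big)p=-u(a,t)p, & a\in(0,a_\dagger),\ t>0,\\[1mm]
p(0,t)=\displaystyle\int_0^{a_\dagger}\beta(a)p(a,t)\,da,\quad P(t)=\int_0^{a_\dagger}p(a,t)\,da, & t>0,\\[2mm]
p(a,0)=p_0(a), & a\in(0,a_\dagger).
\end{cases}\tag{1}
$$

The functions $\beta$ and $\mu$ are the fertility and the natural mortality, and $\Phi(P)$ is the mortality caused by crowding (Gurtin and MacCamy, 1979). We call $\Phi(P)=P$ the *logistic case*. An individual caught at age $a$ is worth $w(a)$. Put $S(a)=\exp(-\int_0^a\mu)$. The standing assumptions are:

(H1) $\beta\in L^\infty(0,a_\dagger)$, $\beta\ge0$;

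(H2) $\mu\in L^1_{\rm loc}([0,a_\dagger))$, $\mu\ge0$, $S(a_\dagger)=0$;

(H3) $\Phi\in C^1([0,+\infty))$ is convex and strictly increasing, $\Phi(0)=0$;

(H4) $p_0\in L^\infty(0,a_\dagger)$, $p_0>0$ a.e.;

(H5) $w\in C([0,a_\dagger])$, $w>0$ on $(0,a_\dagger)$;

(H6) $\int_0^{a_\dagger}\beta S\,da>1$.

By (H6), the root $r$ of $\int_0^{a_\dagger}\beta(a)S(a)e^{-ra}\,da=1$ is positive. Let $\mathcal U$ be the set of measurable efforts $u\ge0$ that are bounded on bounded time intervals. Solutions are understood along the characteristics (Iannelli, 1995), and $\|\cdot\|$ is the $L^\infty$ norm.

The model is separable (Busenberg and Iannelli, 1985; Aniţa, 1998; 2000). Its unique solution is $p=\tilde p/z$, where

$$
\tilde p_t+\tilde p_a+\mu\tilde p=-u\tilde p,\qquad \tilde p(0,t)=\int_0^{a_\dagger}\beta\tilde p\,da, \tag{2}
$$

$\tilde p(\cdot,0)=p_0$, and

$$
z'=\Phi(N/z)\,z,\qquad z(0)=1,\qquad N(t)=\int_0^{a_\dagger}\tilde p(a,t)\,da. \tag{3}
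$$

We are interested in the following problem for large $T$:

$$
\text{(P)}\qquad\text{Maximize}\quad \phi_T(u)=\int_0^T\!\!\int_0^{a_\dagger}u(a,t)w(a)p(a,t)\,da\,dt,\qquad u\in\mathcal U .
$$

Its long-run value is

$$
V^*=\sup_{p_0}\ \limsup_{T\to+\infty}\ \frac1T\sup_{u\in\mathcal U}\phi_T(u).
$$

Let $V_{\rm per}$ be the supremum of the mean yields of time-periodic pairs $(u,p)$ with $p>0$. Let $V_s$ be the same supremum over *equilibria*, that is, time-independent pairs. Thus $V_s$ is the maximum sustainable yield, and $V_s\le V_{\rm per}\le V^*$.

At an equilibrium the crowding mortality $\lambda=\Phi(P)$ lies in $(0,r]$. Each such value occurs, for instance with $u=r-\lambda$. Let $J(\lambda)$ be the supremum of the yields of the equilibria with $\Phi(P)=\lambda$, and put

$$
\rho(\lambda)=\frac{J(\lambda)}{\lambda},\qquad A=\int_0^r\rho(\lambda)\,d\lambda. \tag{4}
$$

The function $\rho$ is nonincreasing (Section 2). In the logistic case it is the best equilibrium catch per unit of stock, as a function of the stock. The number $V_s=\sup\lambda\rho(\lambda)$ is the largest rectangle under its graph, and $A$ is the whole area. Our main result is

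$$
V^*\le\min\Big\{2A,\ \big(\sqrt A+\sqrt{V_s}\big)^2\Big\}.
$$

So the equilibria limit the yield of every time-dependent policy. The area cannot be replaced by a multiple of the rectangle: we exhibit logistic models with $V_{\rm per}/A\to1$ and $V_{\rm per}/V_s\to+\infty$. Moreover, in every logistic model with $w(a)=O(a^2)$, periodic harvesting beats all equilibria by more than 54% once the fertility is multiplied by a large enough constant.

Our starting point is the work of Aniţa (1998; 2000), where the effort is independent of age. It can then be moved from (2) to (3), and (P) becomes a scalar control problem. With an age-dependent effort this reduction is lost. We show that a one-parameter family of scalar inequalities survives, and that it suffices to bound the value.

The stationary problem is classical. It leads to linear programming and to policies that harvest at most two ages (Beddington and Taylor, 1973; Rorres and Fair, 1975; Reed, 1980). For continuous age see (Gurtin and Murphy, 1981; Murphy and Smith, 1990; Opmeer, 2025). Optimality conditions for time-dependent problems are studied in (Brokate, 1985; Yu *et al.*, 2026).

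It is known that cycles can be better than constant harvesting (Clark, 1990; Tahvonen, 2009). The closest results are those of Belyakov and Veliov (2014; 2016). They showed, by numerically checking a second-order condition, that a periodic effort with prescribed selectivity can beat a constant one, and they traced this effect to the selectivity. Here the comparison is with the best equilibrium over all selectivities. We know of no earlier general bound on the gain, and of no proof that it is unbounded.

Section 2 contains an approximation lemma and the dual form of the stationary problem. The upper bound is proved in Section 3 and its asymptotic sharpness in Section 4. Section 5 treats highly fertile populations.

## 2. Harvesting Plans and Equilibria

For $\lambda\ge0$ and $a\in[0,a_\dagger]$ define

$$
Y_\lambda(a)=w(a)S(a)e^{-\lambda a},\qquad B_\lambda(a)=\int_0^a\beta Se^{-\lambda\sigma}d\sigma,\qquad K_\lambda(a)=\int_0^aSe^{-\lambda\sigma}d\sigma .
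$$

It is convenient to describe a policy by the ages at which individuals are to be caught. Let $0<\lambda<r$ and $\omega>0$. A *plan* is a measurable family $(m_s)_{s\in\mathbb R}$ of nonnegative measures on $[0,a_\dagger]$, not a.e. zero and with locally bounded masses, such that $m_{s+\omega}=e^{\lambda\omega}m_s$ and $\ell(s,a)=m_s([a,a_\dagger])$ satisfies

$$
\ell(s,0)\le\int_0^{a_\dagger}\beta(a)S(a)\ell(s-a,a)\,da,\qquad s\in\mathbb R. \tag{5}
$$

The measure $m_s$ distributes the newborn of time $s$ in the linear system (2) by their scheduled age of capture. Those scheduled for $a_\dagger$ are never caught, and (5) allows surplus newborn to be discarded. With a plan we associate $N(t)=\int_0^{a_\dagger}S(a)\ell(t-a,a)\,da$.

**Lemma 1.** *Given a plan, for all small $\eta>0$ there are a bounded effort $u^\eta\ge0$ and a positive solution $\tilde p^\eta$ of (2), defined for $t\in\mathbb R$, with the following properties.*

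(i) *$u^\eta$ and $e^{-\lambda t}\tilde p^\eta$ are $\omega$-periodic in $t$. They are independent of $t$ if $e^{-\lambda s}m_s$ is independent of $s$.*

(ii) *As $\eta\to0^+$, $N^\eta=\int\tilde p^\eta\,da\to N$ in $L^1_{\rm loc}(\mathbb R)$, and for every continuous $f\ge0$,*

$$
\liminf_{\eta\to0^+}\int_0^\omega\!\!\int_0^{a_\dagger}(wu^\eta\tilde p^\eta)(a,s+a)f(s+a)\,da\,ds\ \ge\ \int_0^\omega\!\!\int w(a)S(a)f(s+a)\,m_s(da)\,ds .
$$

*Consequently, in the logistic case,*

$$
V_{\rm per}\ge\frac1\omega\int_0^\omega\!\!\int\frac{w(a)S(a)}{z(s+a)}\,m_s(da)\,ds,\qquad z(t)=\int_{-\infty}^tN(\tau)\,d\tau. \tag{6}
$$

*Proof.* Let $\eta<a_\dagger$ and $\eta\|\beta\|\le1/2$. Extend $\ell$ by $\ell(s,\sigma)=\ell(s,0)$ for $\sigma<0$, and set

$$
\ell_1(s,a)=\eta e^{\lambda s}+\frac1\eta\int_{a-\eta}^a\ell(s,\sigma)\,d\sigma,\qquad d(s)=\int_0^{a_\dagger}\beta S\,\ell_1(s-a,a)\,da-\ell_1(s,0).
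$$

The average in $\ell_1$ is at least $\ell(s,a)$, and $B_\lambda(a_\dagger)>1$. Hence (5) gives $d\ge0$. By successive approximation, the equation

$$
x(s)=d(s)+\int_0^\eta\beta(a)S(a)\Big(1-\frac a\eta\Big)x(s-a)\,da \tag{7}
$$

has a solution $x\ge0$ such that $e^{-\lambda s}x$ is $\omega$-periodic and bounded uniformly in $\eta$. This function is constant if $e^{-\lambda s}m_s$ is.

Define

$$
\ell^\eta(s,a)=\ell_1(s,a)+x(s)\Big(1-\frac a\eta\Big)_+,\qquad \tilde p^\eta(a,t)=S(a)\ell^\eta(t-a,a),\qquad u^\eta(a,t)=-\frac{\partial_2\ell^\eta}{\ell^\eta}(t-a,a),
$$

where $\partial_2$ is the derivative in the second variable. The function $e^{-\lambda s}\ell^\eta$ is at least $\eta$, and it is nonincreasing and Lipschitz in $a$, uniformly in $s$. So $u^\eta$ is nonnegative and bounded. Equation (7) is the birth law in (2). This proves (i).

We have $\ell^\eta\to\ell$ a.e., with locally uniform bounds, so $N^\eta\to N$ in $L^1_{\rm loc}$. Also $-\partial_2\ell^\eta(s,a)\ge m_s([a-\eta,a))/\eta$. By (H2), $wS$ remains continuous when extended by zero beyond $a_\dagger$. Now (ii) follows from Fubini's theorem.

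In the logistic case put $z^\eta(t)=\int_{-\infty}^tN^\eta$. Then $\tilde p^\eta/z^\eta$ is a positive $\omega$-periodic solution of (1). By (i) and (ii), $z^\eta\to z>0$ locally uniformly. Taking $f=1/z$ gives (6). ■

**Remark.** The yield in (6) can be approached from any initial datum satisfying (H4). Without harvesting, $e^{-rt}\tilde p(0,t)$ has a positive limit (Iannelli, 1995). Hence $\tilde p(0,s)\ge\theta\ell_1(s,0)$ on some interval $[t_0-a_\dagger,t_0]$, with $\theta>0$. Leave the individuals born before $t_0$ unharvested, and give the later cohorts the profile $\theta\ell_1(s,a)+\hat x(s)(1-a/\eta)_+$. The birth law is then a Volterra equation for $\hat x$ with the kernel of (7). Its source is nonnegative and equals $\theta d$ for $s>t_0+a_\dagger$. Thus $\hat x\ge0$ and $\hat x-\theta x$ is bounded. Since $z^\eta$ grows exponentially, the long-run yield is that of $\tilde p^\eta/z^\eta$.

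We turn to equilibria. Put $R(\lambda)=J(\lambda)/\Phi^{-1}(\lambda)$ for $0<\lambda\le r$, and $R=\rho=0$ for $\lambda>r$. Suppose $(u,p)$ is an equilibrium with crowding mortality $\lambda$, and $0<\lambda'<\lambda$. Then $u+\lambda-\lambda'$ and a suitable multiple of $p$ form an equilibrium with crowding mortality $\lambda'$ and a larger catch per unit of stock. So $R$ is nonincreasing. By (H3), $\Phi^{-1}(\lambda)/\lambda$ is nonincreasing, and therefore so is $\rho$. In the logistic case $\rho=R$.

For an equilibrium, let $m$ be the probability measure on $[0,a_\dagger]$ with $m([a,a_\dagger])=\exp(-\int_0^au)$. Since $p(a)=p(0)S(a)e^{-\lambda a}m([a,a_\dagger])$ and $Y_\lambda(a_\dagger)=0$,

$$
\int B_\lambda\,dm=1,\qquad \frac1P\int_0^{a_\dagger}uwp\,da=\frac{\int Y_\lambda\,dm}{\int K_\lambda\,dm}. \tag{8}
$$

The next lemma is the linear programming duality of the stationary theory, in the form that we need.

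**Lemma 2.** *For $0<\lambda<r$,*

$$
R(\lambda)=\sup\left\{\frac{\int Y_\lambda\,dm}{\int K_\lambda\,dm}\ :\ m\ge0\ \text{finite},\ m\ne0,\ \int(B_\lambda-1)\,dm\ge0\right\}\le\|w\|\,\|\beta\|. \tag{9}
$$

*For every positive $\lambda\ne r$ there is $\pi_\lambda\ge0$ such that*

$$
Y_\lambda(a)+\pi_\lambda\big(B_\lambda(a)-1\big)\le R(\lambda)K_\lambda(a),\qquad a\in[0,a_\dagger]. \tag{10}
$$

*The numbers $\pi_\lambda$ are bounded on $(0,r-\varepsilon]$ for each $\varepsilon\in(0,r)$.*

*Proof.* By (8), $R(\lambda)$ does not exceed the supremum. Conversely, if $m$ is admissible in (9), then $m_s=e^{\lambda s}m$ is a plan. The multiple of $e^{-\lambda t}\tilde p^\eta$ with total size $\Phi^{-1}(\lambda)$ is an equilibrium, and Lemma 1(ii) with $f(t)=e^{-\lambda t}$ gives the reverse inequality. The bound in (9) follows from $\int dm\le\int B_\lambda\,dm\le\|\beta\|\int K_\lambda\,dm$.

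For $\lambda>r$ take $\pi_\lambda=\|w\|/(1-B_\lambda(a_\dagger))$. For $\lambda<r$ put $F=Y_\lambda-R(\lambda)K_\lambda$ and $G=B_\lambda-1$, so that $G(a_\dagger)>0$. Dirac masses in (9) show that $F\le0$ wherever $G\ge0$. Define

$$
\pi_\lambda=\inf_{G(a')>0}\frac{-F(a')}{G(a')}\ \in\ \left[0,\ \frac{\|w\|\|\beta\|a_\dagger}{B_\lambda(a_\dagger)-1}\right].
$$

Then (10) holds wherever $G\ge0$. If $G(a)<0<G(a')$, the measure $G(a')\delta_a-G(a)\delta_{a'}$ is admissible, so $G(a')F(a)\le G(a)F(a')$. Dividing by $G(a')$ and taking the infimum over $a'$ gives $F(a)\le-\pi_\lambda G(a)$. ■

## 3. An Upper Bound for (P)

**Theorem 1.** *Under (H1)–(H6),*

$$
V^*\le\min\Big\{2A,\ \big(\sqrt A+\sqrt{V_s}\big)^2\Big\}. \tag{11}
$$

By (9), $A$ is finite when, for example, $\Phi(P)=P^\theta$ with $\theta\ge1$.

Fix $p_0$ and $u\in\mathcal U$. Let $\tilde p$ and $z$ be given by (2) and (3), and put

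$$
H(t)=\int_0^t\!\!\int_0^{a_\dagger}uw\tilde p\,da\,d\tau,\qquad\text{so that}\qquad \phi_T(u)=\int_0^T\frac{H'(t)}{z(t)}\,dt .
$$

The first step removes the age variable.

**Lemma 3.** *For $t\ge0$ and every positive $\lambda\ne r$,*

$$
e^{-\lambda t}H(t)\le C_\lambda+\rho(\lambda)\Big(1+\int_0^te^{-\lambda s}z'(s)\,ds\Big), \tag{12}
$$

*where $C_\lambda=\big(\|w\|+\pi_\lambda\|\beta\|a_\dagger\big)\|p_0\|_{L^1}$.*

*Proof.* Consider the cohort born at $s\in(0,t)$. Put $\bar a=\min\{t-s,a_\dagger\}$ and $\ell_s(a)=\exp(-\int_0^au(\sigma,s+\sigma)\,d\sigma)$. Then $\tilde p(a,s+a)=\tilde p(0,s)S(a)\ell_s(a)$.

Integrate (10) against the probability measure $-\ell_s'(a)\mathbf 1_{(0,\bar a)}\,da+\ell_s(\bar a)\delta_{\bar a}$. After dropping the term $Y_\lambda(\bar a)\ell_s(\bar a)\ge0$, we get

$$
\int_0^{\bar a}\big[w(a)u(a,s+a)+\pi_\lambda\beta(a)-R(\lambda)\big]S(a)\ell_s(a)e^{-\lambda a}\,da\le\pi_\lambda .
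$$

Multiply by $e^{-\lambda s}\tilde p(0,s)$ and integrate over $s\in(0,t)$. By the birth law, the terms containing $\pi_\lambda$ cancel, except for the births due to individuals present at time zero. These individuals produce at most $\|\beta\|a_\dagger\|p_0\|_{L^1}$ newborn, and their own catch is at most $\|w\|\|p_0\|_{L^1}$. Therefore

$$
e^{-\lambda t}H(t)\le\int_0^te^{-\lambda s}H'(s)\,ds\le C_\lambda+R(\lambda)\int_0^te^{-\lambda s}N(s)\,ds .
$$

The concave increasing function $\Phi^{-1}$ vanishes at zero and lies below its tangent at $\lambda$. So for some $\alpha\in[0,1]$,

$$
N=z\,\Phi^{-1}(z'/z)\le\frac{\Phi^{-1}(\lambda)}\lambda\big(\alpha\lambda z+(1-\alpha)z'\big).
$$

Integration by parts gives $\lambda\int_0^te^{-\lambda s}z\,ds\le1+\int_0^te^{-\lambda s}z'\,ds$, and (12) follows. ■

The second step combines the inequalities (12), using different values of $\lambda$ at different times.

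**Lemma 4.** *Let $\zeta$ be positive, nondecreasing and absolutely continuous on $[0,T]$, and put*

$$
Z_\lambda(t)=e^{\lambda t}\Big(\zeta(0)+\int_0^te^{-\lambda s}\zeta'(s)\,ds\Big).
$$

*Let $g\ge0$ be nonincreasing, left-continuous and integrable on $(0,+\infty)$, with $A_g=\int_0^\infty g>0$ and $V_g=\sup\lambda g(\lambda)$. Suppose that $\varepsilon\ge0$ and that a continuous function $H\ge0$ satisfies*

$$
H(t)\le\big(\varepsilon+g(\lambda)\big)Z_\lambda(t),\qquad t\in[0,T],\ \lambda>0. \tag{13}
$$

*Then*

$$
\int_0^T\frac{H\zeta'}{\zeta^2}\,dt\le T\min\Big\{2A_g,\ \big(\sqrt{A_g}+\sqrt{V_g}\big)^2\Big\}+2\varepsilon\log\frac{\zeta(T)}{\zeta(0)} .
$$

*Proof.* Write $g(\lambda)=\nu([\lambda,+\infty))$ with a measure $\nu\ge0$, so that $\int\lambda\,d\nu=A_g$. Put $v=\zeta'/\zeta$ and $D_\lambda=Z_\lambda/\zeta-1\ge0$. Then

$$
D_\lambda'=\lambda(1+D_\lambda)-vD_\lambda,\qquad D_\lambda(0)=0. \tag{14}
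$$

For fixed $t>0$, the map $\lambda\mapsto D_\lambda(t)$ is convex and increases strictly from $D_0(t)=0$ to $+\infty$.

*The first bound.* Let $q_\lambda=1/(1+D_\lambda)$. By (13), $q_\lambda H/\zeta\le\varepsilon+g(\lambda)$. For fixed $t>0$, integrate this against the probability measure $-\partial_\lambda q_\lambda\,d\lambda$. By Fubini's theorem,

$$
\frac H{2\zeta}\le\varepsilon+\int(1-q_\lambda)\,d\nu(\lambda). \tag{15}
$$

By (14), $v(1-q_\lambda)=\lambda-(\log(1+D_\lambda))'$, and hence $\int_0^Tv(1-q_\lambda)\,dt\le\lambda T$. Multiplying (15) by $2v$ and integrating in time proves the bound with $2A_g$.

*The second bound.* Fix $\delta\in(0,1]$. For $t>0$ let $\theta(t)$ be the value of $\lambda$ at which $D_\lambda(t)=\delta$. Taking $\lambda=\theta(t)$ in (13) gives

$$
\frac H\zeta\le(1+\delta)\Big(\varepsilon+\int\mathbf 1_{\{D_\lambda\ge\delta\}}\,d\nu(\lambda)\Big). \tag{16}
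$$

The function $t\mapsto\log\max\{D_\lambda,\delta\}$ is smallest at $t=0$. By (14), its derivative is $(\lambda+\lambda/D_\lambda-v)\mathbf 1_{\{D_\lambda\ge\delta\}}$ a.e. Here we use that $D_\lambda'=0$ a.e. on $\{D_\lambda=\delta\}$. Therefore

$$
\int_0^Tv\,\mathbf 1_{\{D_\lambda\ge\delta\}}\,dt\le\int_0^T\Big(\lambda+\frac\lambda{D_\lambda}\Big)\mathbf 1_{\{D_\lambda\ge\delta\}}\,dt. \tag{17}
$$

By convexity, $\lambda/D_\lambda(t)\le\theta(t)/\delta$ for $\lambda\ge\theta(t)$. Thus, for each $t>0$,

$$
\int\Big(\lambda+\frac\lambda{D_\lambda}\Big)\mathbf 1_{\{D_\lambda\ge\delta\}}\,d\nu\le A_g+\frac{\theta(t)g(\theta(t))}\delta\le A_g+\frac{V_g}\delta .
$$

Together with (16) and (17), this yields

$$
\int_0^T\frac{H\zeta'}{\zeta^2}\,dt\le(1+\delta)\Big[\varepsilon\log\frac{\zeta(T)}{\zeta(0)}+T\Big(A_g+\frac{V_g}\delta\Big)\Big].
$$

Since $V_g\le A_g$, we may take $\delta=\sqrt{V_g/A_g}$, which completes the proof. ■

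Estimate (17) is a relative of the one-sided maximal inequality of Riesz (1932).

*Proof of Theorem 1.* We may suppose that $A<+\infty$. Fix $\varepsilon\in(0,r/2)$. Let $g$ be the left-continuous version of the function equal to $\rho(\min\{\lambda,r-\varepsilon\})$ on $(0,r+\varepsilon]$ and to zero afterwards. Then

$$
A_g\le A+2\varepsilon\rho(r/2),\qquad V_g\le\frac{r+\varepsilon}{r-\varepsilon}V_s. \tag{18}
$$

By Lemma 2, the constants $C_\lambda$ have a finite bound $C$ on $(0,r-\varepsilon]\cup\{r+\varepsilon\}$. Put $c=1+C/\varepsilon$ and $\zeta=z+c-1$. Neither $g$ nor $c$ depends on $u$ or $T$.

Lemma 3 gives $H\le(\varepsilon+\rho(\lambda))Z_\lambda$ for $\lambda\le r-\varepsilon$, and $H\le\varepsilon Z_{r+\varepsilon}$. As $Z_\lambda$ increases with $\lambda$, (13) holds for all $\lambda>0$. The choice $\lambda=1/T$ shows that

$$
H\le M_T\,\zeta\quad\text{on }[0,T],\qquad M_T=e\big(\varepsilon+g(1/T)\big).
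$$

Here $M_T=o(T)$, because $g$ is monotone and integrable. Since $z\le\zeta\le cz$ and $\zeta(z^{-2}-\zeta^{-2})\le2cz^{-2}$,

$$
\phi_T(u)=\frac{H(T)}{z(T)}+\int_0^T\frac{Hz'}{z^2}\,dt\le3cM_T+\int_0^T\frac{H\zeta'}{\zeta^2}\,dt .
$$

From $P'\le(\|\beta\|-\Phi(P))P$ we get $\Phi(P)\le\bar v:=\max\{\Phi(P(0)),\|\beta\|\}$. Hence $\log(\zeta(T)/\zeta(0))\le\log z(T)\le\bar vT$. By Lemma 4,

$$
\limsup_{T\to+\infty}\frac1T\sup_{u\in\mathcal U}\phi_T(u)\le\min\Big\{2A_g,\ \big(\sqrt{A_g}+\sqrt{V_g}\big)^2\Big\}+2\varepsilon\bar v .
$$

Letting $\varepsilon\to0^+$ and using (18), we obtain (11). ■

## 4. Sharpness of the Bound

Every continuous, positive, nonincreasing curve is, after rescaling, close to the equilibrium curve of a population in which periodic harvesting collects almost the whole area. The precise statement follows.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $g:[0,+\infty)\to(0,+\infty)$ be continuous and nonincreasing. Extend it by $g(0)$ to negative arguments. Then there is a logistic model satisfying (H1)–(H6), with $a_\dagger=2$ and $n<r\le n+4\log n$, such that*

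$$
\rho(\lambda)\le g(\lambda-6\log n)+\frac{g(0)}{n^2},\qquad 0<\lambda\le r, \tag{19}
$$

$$
\rho(\lambda)\ge\Big(1-\frac5n\Big)g(\lambda),\qquad 0<\lambda\le n-\log n, \tag{20}
$$

$$
V_{\rm per}\ge\Big(1-\frac3n\Big)\Big(\int_0^ng(\lambda)\,d\lambda-3g(0)\Big). \tag{21}
$$

*Proof.* Put $\sigma_0=e^{-n}$ and $a_0=\sigma_0/n$. Let $\mu=0$ on $[0,3/2]$ and $\mu(a)=1/(2-a)$ on $(3/2,2)$. Define

$$
\beta(a)=\frac{n^2e^n}{\max\{a-1,\sigma_0\}}\,\mathbf 1_{[1-\sigma_0,\,3/2]}(a),\qquad w(a)=a\,g\Big(\log\frac a{a_0}\Big),\quad w(0)=0 .
$$

We have $\int_{1-\sigma_0}^1\beta=n^2e^n$ and $\int_0^2\beta=n^2e^n(2+n-\log2)\le2n^3e^n$. Hence

$$
n^2e^{n-\lambda}\le B_\lambda(2)\le2n^3e^{n-\lambda(1-\sigma_0)}. \tag{22}
$$

This gives (H6) and, for large $n$, the bounds on $r$.

*Proof of (19).* Let $y=\lambda-6\log n$ and $\pi=g(0)a_0e^y$. If $a\le a_0e^y$, then $Y_\lambda(a)\le\pi$. Otherwise $Y_\lambda(a)\le g(y)\,aS(a)e^{-\lambda a}\le g(y)K_\lambda(a)$.

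By (22), $\pi B_\lambda\le4g(0)n^{-4}$. Moreover, $B_\lambda=0$ on $[0,1/2]$, while $K_\lambda\ge1/(\lambda+2)\ge1/(2n)$ on $[1/2,2]$. For large $n$ it follows that

$$
Y_\lambda+\pi(B_\lambda-1)\le\big(g(y)+g(0)n^{-2}\big)K_\lambda\quad\text{on }[0,2].
$$

Integrating against the measure in (8) proves (19).

*Proof of (20).* Take $a=a_0e^\lambda\le n^{-2}$ and $m=\delta_a+(2a/n)\delta_2$. By (22), $(2a/n)B_\lambda(2)\ge2$, so $m$ is admissible in (9). Now (20) follows from

$$
\int Y_\lambda\,dm\ge\Big(1-\frac1n\Big)a\,g(\lambda),\qquad\int K_\lambda\,dm\le\Big(1+\frac4n\Big)a .
$$

*Proof of (21).* We use a plan with $\omega=1$ and $\lambda=n$. The first newborn of each period are kept for breeding. The later ones are caught at ages that increase during the period. For $s\in[0,1)$ put

$$
m_s=\begin{cases}(n\sigma_0)^{-1}\delta_2, & 0\le s<\sigma_0,\\ (n/s)\,\delta_{s/n}, & \sigma_0\le s\le1/2,\\ 0, & 1/2<s<1,\end{cases}
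$$

and extend by $m_{s+1}=e^nm_s$.

To check (5), let $s\in[0,1/2]$. The breeders born in $[-1,-1+\sigma_0)$ number $e^{-n}/n$. At time $s$ their ages lie in $[1+s-\sigma_0,1+s]$, where $S=1$ and $\beta\ge n^2e^n/\max\{s,\sigma_0\}$. They supply newborn at a rate of at least $n/\max\{s,\sigma_0\}$, which is not less than the mass of $m_s$.

For $t\in[0,1)$, the breeders of all generations contribute at most $2/n$ to $N(t)$. The other individuals present were born at times $s\in[t/(1+1/n),t]$ and contribute at most $n\log(1+1/n)\le1$. Since $N(t-1)=e^{-n}N(t)$,

$$
z(t)=\int_{-\infty}^tN\le\Big(1+\frac2n\Big)(t+2\sigma_0),\qquad t\in[0,1).
$$

We also have $(n/s)\,w(s/n)=g(\log(s/\sigma_0))$. By (6) and the substitution $s=\sigma_0e^y$,

$$
V_{\rm per}\ge\Big(1-\frac3n\Big)\int_{\sigma_0}^{1/2}\frac{g(\log(s/\sigma_0))}{s+2\sigma_0}\,ds=\Big(1-\frac3n\Big)\int_0^{n-\log2}\frac{g(y)}{1+2e^{-y}}\,dy .
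$$

The last integral is at least $\int_0^ng-3g(0)$. ■

Note that (19) implies

$$
A\le\int_0^ng(\lambda)\,d\lambda+7g(0)\log n. \tag{23}
$$

Take $g(\lambda)=g_1(\lambda/n)$ with a fixed continuous, positive, nonincreasing $g_1$. Then $r/n\to1$, $\rho(n\kappa)\to g_1(\kappa)$ for $0<\kappa<1$, and $\liminf V_{\rm per}/A\ge1$. Thus the area is asymptotically reached whatever the limiting shape of the curve. A hyperbolic curve gives the largest gain.

**Corollary 1.** *In the logistic case put $\Gamma=r\rho(0^+)/V_s\ge1$. Then*

$$
V^*\le\Big(1+\sqrt{1+\log\Gamma}\Big)^2\,V_s .
$$

*There is a sequence of logistic models with increasing weights $w$ along which $\Gamma\to+\infty$ and*

$$
V_{\rm per}\sim V^*\sim A\sim V_s\log\Gamma .
$$

*In particular, $V_{\rm per}/V_s$ is unbounded.*

*Proof.* Since $\rho(\lambda)\le\min\{\rho(0^+),V_s/\lambda\}$, we have $A\le V_s(1+\log\Gamma)$. The inequality follows from Theorem 1.

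Next apply Theorem 2 with $g(\lambda)=1/(\lambda+6\log n)$, for which $w$ is increasing. By (19), $V_s\le1+o(1)$. By (20) at $\lambda=n/2$, $V_s\ge1-o(1)$. The same two estimates give $\rho(0^+)\sim1/(6\log n)$, and so $\log\Gamma\sim\log n$. By (21) and (23), $V_{\rm per}\ge(1-o(1))\log n$ and $A\le(1+o(1))\log n$. The chain $V_{\rm per}\le V^*\le(\sqrt A+\sqrt{V_s})^2$ now gives the assertion. ■

**Remark.** The rectangle and the area are related in the same way as the revenue from a single price and the total surplus under a demand curve. The hyperbola used above corresponds to the equal-revenue distribution of auction theory (see, e.g., Hartline and Roughgarden, 2009).

## 5. Highly Fertile Populations

The vital rates in Section 4 were designed for the purpose. We now show that a definite gain occurs for arbitrary shapes of $\beta$ and $\mu$, and we compute the limiting optimal value. Write $K=K_0$ and assume

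(H7) $\Phi(P)=P$, and $w(a)=O(a^2)$ as $a\to0^+$.

The von Bertalanffy weight $w(a)=w_\infty(1-e^{-ka})^3$ is an example. Define

$$
W=\sup_{0<a\le a_\dagger}\frac{w(a)S(a)}{aK(a)}<+\infty,\qquad c_*=\max_{x>0}\frac{x^2}{e^x-1}=0.647\ldots
$$

A single cohort of initial size $b$, living alone, has size $bS(a)/(1+bK(a))$ at age $a$. So $W$ is the best mean yield of a rotation of very dense even-aged cohorts, as in the classical rotation problem of forestry (Clark, 1990).

**Theorem 3.** *Assume (H1)–(H7).*

(i) *We have $V_s\le c_*W$, and for all $T>0$ and $u\in\mathcal U$,*

$$
\phi_T(u)\le WT+\|w\|\,\|p_0\|_{L^1}. \tag{24}
$$

(ii) *Replace $\beta$ by $\kappa\beta$ and let $\kappa\to+\infty$. Then $V_{\rm per}\to W$, $V^*\to W$, and*

$$
1.54<\frac1{c_*}\le\liminf\frac{V_{\rm per}}{V_s}\le\limsup\frac{V^*}{V_s}\le e .
$$

*Proof.* (i) Both $S(\sigma)$ and $e^{-\lambda\sigma}$ are nonincreasing. Chebyshev's integral inequality gives $K_\lambda(a)\ge K(a)(1-e^{-\lambda a})/(\lambda a)$, and therefore

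$$
\lambda Y_\lambda(a)\le W\frac{(\lambda a)^2}{e^{\lambda a}-1}K_\lambda(a)\le c_*WK_\lambda(a).
$$

By (8), $V_s\le c_*W$.

The individuals present at time zero contribute at most $\|w\|\|p_0\|_{L^1}$ to $\phi_T(u)$. For the others put $y=p/S$, where $0<a<\min\{t,a_\dagger\}$. Along a characteristic, $y'=-(u+P)y$. Multiply this by $aK(a)$, which vanishes at birth, and integrate along each characteristic up to time $T$ or age $a_\dagger$. The terminal term is nonnegative and can be dropped. With the notation $\langle f\rangle=\int_0^{\min\{t,a_\dagger\}}fy\,da$, we obtain

$$
\int_0^T\langle wSu\rangle\,dt\le W\int_0^T\langle aKu\rangle\,dt\le W\int_0^T\big(\langle K\rangle+\langle aS\rangle-P\langle aK\rangle\big)\,dt. \tag{25}
$$

As $K$ increases and $S$ is nonincreasing,

$$
(a-a')\big(K(a)S(a')-K(a')S(a)\big)\ge0 .
$$

Integrating against $y(a,t)y(a',t)\,da\,da'$ gives $\langle S\rangle\langle aK\rangle\ge\langle K\rangle\langle aS\rangle$. Since $P\ge\langle S\rangle$, the last integrand in (25) is at most

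$$
1-\big(1-\langle K\rangle\big)\big(1-\langle aS\rangle\big). \tag{26}
$$

In the logistic case $z'=N$. With $\ell_s$ as in Lemma 3, counting only the cohorts still present gives

$$
z(t)\ge\int_0^{\min\{t,a_\dagger\}}\tilde p(0,t-a)\int_0^aS(\sigma)\ell_{t-a}(\sigma)\,d\sigma\,da\ge z(t)\langle K\rangle ,
$$

because $\ell_{t-a}(\sigma)\ge\ell_{t-a}(a)$ and $z(t)y(a,t)=\tilde p(0,t-a)\ell_{t-a}(a)$. As $aS\le K$, we conclude that $\langle aS\rangle\le\langle K\rangle\le1$. So (26) does not exceed $1$, and (24) follows.

(ii) Fix $a\in(0,a_\dagger)$ and $\lambda,h,\varepsilon>0$. Put $\omega=a+h$ and

$$
m_s=e^{\lambda s}\big(\mathbf 1_{[0,h]+\omega\mathbb Z}(s)\,\delta_a+\varepsilon\delta_{a_\dagger}\big).
$$

For large $\kappa$ we have $\lambda<r$, and the atoms at $a_\dagger$ alone produce enough newborn for (5). So $(m_s)$ is a plan. With $M=\int_0^he^{\lambda s}ds$,

$$
z(\omega)\le\frac{MK(a)}{1-e^{-\lambda\omega}}+\frac{\varepsilon a_\dagger e^{\lambda\omega}}\lambda ,
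$$

and (6) gives $V_{\rm per}\ge Mw(a)S(a)/(\omega z(\omega))$. Let $\kappa\to+\infty$, $\varepsilon\to0$, $\lambda\to+\infty$ and $h\to0$, in this order, and take the supremum over $a$. This gives $\liminf V_{\rm per}\ge W$. By (24), both $V_{\rm per}$ and $V^*$ tend to $W$.

Finally, use (9) with $\lambda=1/a$ and $m=\delta_a+\varepsilon\delta_{a_\dagger}$, which is admissible for large $\kappa$. It gives

$$
V_s\ge\frac{w(a)S(a)}{e\,a\,\big(K(a)+\varepsilon a_\dagger\big)} .
$$

Hence $\liminf V_s\ge W/e$. Together with (i), this proves the bounds on the ratios. ■

## 6. Conclusion

Under (H1)–(H6), the long-run value of the age-selective harvesting problem lies between the largest rectangle under the equilibrium curve $\rho$ and twice the area under it. For logistic crowding, the worst-case ratio of this value to the maximum sustainable yield is asymptotically $\log\Gamma$. If also $w(a)=O(a^2)$, then in the limit of high fertility an even-aged rotation with a small breeding stock is optimal, and every equilibrium loses more than a third of the attainable yield.

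The upper bounds remain true when a bound $u\le L$ is imposed. The lower bounds use bounded but large efforts, and we do not claim that the suprema are attained. In the examples of Corollary 1 the gain grows only like the iterated logarithm of the total fertility. The best absolute constant $C$ in $V^*\le CA$ lies in $[1,2]$, and we have not determined it.

## References

Aniţa S. (1998): *Optimal harvesting for a nonlinear age-dependent population dynamics.* — J. Math. Anal. Appl., Vol.226, pp.6–22.

Aniţa S. (2000): *Optimal harvesting of the nonlinear population dynamics.* — Int. J. Appl. Math. Comp. Sci., Vol.10, No.1, pp.113–122.

Beddington J.R. and Taylor D.B. (1973): *Optimum age specific harvesting of a population.* — Biometrics, Vol.29, pp.801–809.

Belyakov A.O. and Veliov V.M. (2014): *Constant versus periodic fishing: Age structured optimal control approach.* — Math. Model. Nat. Phenom., Vol.9, No.4, pp.20–37.

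Belyakov A.O. and Veliov V.M. (2016): *On optimal harvesting in age-structured populations*, In: Dynamic Perspectives on Managerial Decision Making (H. Dawid *et al.*, Eds.). — Cham: Springer.

Brokate M. (1985): *Pontryagin's principle for control problems in age-dependent population dynamics.* — J. Math. Biol., Vol.23, pp.75–101.

Busenberg S. and Iannelli M. (1985): *Separable models in age-dependent population dynamics.* — J. Math. Biol., Vol.22, pp.145–173.

Clark C.W. (1990): *Mathematical Bioeconomics*, 2nd Ed. — New York: Wiley.

Gurtin M.E. and MacCamy R.C. (1979): *Some simple models for nonlinear age-dependent population dynamics.* — Math. Biosci., Vol.43, pp.199–211.

Gurtin M.E. and Murphy L.F. (1981): *On the optimal harvesting of persistent age-structured populations.* — J. Math. Biol., Vol.13, pp.131–148.

Hartline J.D. and Roughgarden T. (2009): *Simple versus optimal mechanisms.* — Proc. 10th ACM Conf. Electronic Commerce, pp.225–234.

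Iannelli M. (1995): *Mathematical Theory of Age-Structured Population Dynamics.* — Pisa: Giardini.

Murphy L.F. and Smith S.J. (1990): *Optimal harvesting of an age-structured population.* — J. Math. Biol., Vol.29, pp.77–90.

Opmeer M. (2025): *Optimal harvesting of a continuously age-structured population with density dependence.* — Author's manuscript, University of Bath.

Reed W.J. (1980): *Optimum age-specific harvesting in a nonlinear population model.* — Biometrics, Vol.36, pp.579–593.

Riesz F. (1932): *Sur un théorème de maximum de MM. Hardy et Littlewood.* — J. London Math. Soc., Vol.7, pp.10–13.

Rorres C. and Fair W. (1975): *Optimal harvesting policy for an age-specific population.* — Math. Biosci., Vol.24, pp.31–47.

Tahvonen O. (2009): *Economics of harvesting age-structured fish populations.* — J. Environ. Econ. Manag., Vol.58, pp.281–299.

Yu J., Wang L.S. and Liang Y. (2026): *Age-structured harvesting models: A structural comparison of rate-control and effort-control optimality systems.* — arXiv:2603.09767.
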